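# SIMULTANEOUS CONFIDENCE BANDS AND EXACT SUP-NORM RISK IN TENSOR PRODUCT SPACE ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

We find the exact asymptotic minimax risk in the supremum norm, and the smallest width of a simultaneous confidence band, in tensor product space ANOVA models with any set of interactions. Both white noise and random design regression are treated. The constant appears to be new even for a Sobolev ellipsoid in one variable. Two features of the known exact theories fail here. First, linear estimators, including smoothing splines, are in general not asymptotically minimax. Second, once three-factor interactions are present, a count of resolution cells no longer gives the maximum of the noise. The noise behaves like a generalized random energy model, and its maximum is determined by the concave majorant of Fisher's distribution of the largest spacing. In the saturated model with $r$ covariates, the price of simultaneous coverage grows like $\sqrt{\log r}$ rather than $\sqrt r$.

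*Key words and phrases.* Functional ANOVA, tensor product space, confidence band, exact minimax constant, smoothing splines, generalized random energy model.

## 1. Introduction

A tensor product space ANOVA (TPS-ANOVA) model writes a function of $d$ variables as a sum of main effects and interactions, each in a tensor product of Sobolev spaces of order $m$. Lin (2000) showed that with interactions of order at most $r$, the minimax integrated squared error has order $[n(\log n)^{1-r}]^{-2m/(2m+1)}$, and that penalized likelihood attains this rate.

An integrated error does not say which features of a fitted surface are real. For that one needs a band that covers the whole surface. Confidence statements have been part of the methodology from the start [Gu and Wahba (1993), Wahba, Wang, Gu, Klein and Klein (1995)], but those intervals are meant to cover on average across the function. Cho and Liu (2026) develop inference for individual effects under a uniform design. In this paper we determine how narrow a simultaneous band can be, and we construct one of that width.

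Exact minimax constants are known in two main situations.

- For squared error on ellipsoids they were found by Pinsker (1980). See Ingster and Stepanova (2009) for tensor product spaces.
- For sup-norm loss on Hölder classes they were found by Korostelev (1993) and Donoho (1994), and extended by Bertin (2004) and Gaïffas (2007).

In both situations a linear estimator is optimal. In the second, the risk is a modulus of continuity evaluated at the noise level times $\sqrt{2\log M}$, where $M$ counts resolution cells. The same count gives the leading term in the bands of Bickel and Rosenblatt (1973) and, for univariate splines, of Shang and Cheng (2013).

For sup-norm loss on univariate Sobolev classes, Tsybakov (1998) found the exact constant for *adaptive* estimation and bounded its ratio to the minimax risk. Lepski and Tsybakov (2000) found the exact detection boundary. These are the closest results to ours. We know of no determination of the minimax constant itself, in any dimension.

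We now describe the model. Let $\mathcal S$ be a family of subsets of $\{1,\dots,d\}$, one for each ANOVA term. Let $r\ge1$ be the largest size of a member, and let $\mathcal S_r$ consist of the members of that size. We first take the functions to be periodic. Put $\varphi_k(x)=e^{2\pi ik\cdot x}$, let $\mathcal K$ be the set of $k\in\mathbb Z^d$ whose support belongs to $\mathcal S$, and let

$$F(B)=\Big\{f=\sum_{k\in\mathcal K}\theta_k\varphi_k\text{ real}:\ \|f\|_F^2=\sum\rho_k|\theta_k|^2\le B^2\Big\},\qquad \rho_k=\prod_{i=1}^d\varrho(k_i).$$

Here $\varrho$ is even and nondecreasing on the nonnegative integers, $\varrho(0)=1$, $\varrho(l)/(2\pi l)^{2m}\to1$ and $m>1/2$. The choice $\varrho(l)=\sum_{j=0}^m(2\pi l)^{2j}$ gives the Sobolev norm of Lin (2000). We observe either

$$dz_x=f(x)\,dx+\sigma\,(np(x))^{-1/2}dW_x,\qquad x\in[0,1]^d,\tag{1}$$

or

$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n.\tag{2}$$

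In (2), the $x_i$ are i.i.d. with density $p$, and the $\varepsilon_i$ are i.i.d. standard normal and independent of the design. The density $p$ is positive, continuous and periodic. The quantities $m,B,\sigma,p$ are known.

Put

$$\gamma=\frac1{2m},\qquad\beta=\frac{1-\gamma}{2-\gamma},\qquad A_m^2=\frac{\pi\gamma}{\sin\pi\gamma}\,\gamma^{-\gamma}(1-\gamma)^{\gamma-1}.$$

Define $T$ by $2\sigma^2T^{2m}\log T=nB^2$, and let

$$L=\log T,\qquad \nu_n=\sigma\sqrt{2L/n}=BT^{-m},\qquad N=\frac{|\mathcal S_r|\,TL^{r-1}}{\pi^r(r-1)!},\qquad\psi_n=\nu_n\sqrt N.$$

Thus $\psi_n$ has order $(\log n/n)^{(2m-1)/(4m)}(\log n)^{(r-1)/2}$.

The remaining factor is described in terms of *shapes*. Choose $S\in\mathcal S_r$ uniformly. Then choose $u$ uniformly from the simplex of nonnegative vectors that are supported in $S$ and sum to one. Let $U$ be the law of $u$. Write $p_S(x)$ for the marginal density of the coordinates in $S$, and put $p_u=p_S$ when $u$ has support $S$.

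Inequalities between vectors are coordinatewise, and $|b|_+=\sum_i\max(b_i,0)$. For $a,a'\in[0,1]^d$, let $\mathcal E(a,a')$ be the set of functions $e(u)\ge0$ that vanish outside $\{u\le a\}$ and satisfy

$$\int_{u\le b}e\,dU\le|b-a'|_+\qquad\text{for all }b\in[0,1]^d.\tag{3}$$

Define

$$V_x(a,a')=\sup_{e\in\mathcal E(a,a')}\Big[\int\big(e(u)/p_u(x)\big)^\beta dU\Big]^{1-\gamma/2},$$

$$V^*=\sup_{x,a,a'}\big[V_x(a,a')+V_x(a',a)\big],\qquad V^0=\sup_xV_x(\mathbf 1,\mathbf 0).$$

**THEOREM 1.1.** *Let $R_n=\frac12A_mV^*\psi_n$. The following hold in both (1) and (2).*

*(a) $\inf_{\hat f}\sup_{f\in F(B)}E\|\hat f-f\|_\infty=(1+o(1))R_n$.*

*(b) There is a band $\hat f\pm(1+o(1))R_n$ whose simultaneous coverage tends to one uniformly over $F(B)$.*

*(c) Suppose a band, possibly of random and variable width, has coverage at least $1-\alpha_0$ over $F(B)$, and let $\eta>0$. Then under $f=0$ its largest width exceeds $(2-\eta)R_n$ with probability at least $1-2\alpha_0-o(1)$.*

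*(d) Consider testing $f=0$ against $\{f\in F(B):\|f\|_\infty\ge\kappa A_mV^0\psi_n\}$. The minimax sum of the two error probabilities tends to zero if $\kappa>1$, and to one if $\kappa<1$.*

Theorem 4.1 gives the same result for the nonperiodic spaces of Lin (2000) on any interior cube.

The second theorem evaluates the constants. For $0<\alpha\le1/2$ put

$$\Lambda(\alpha)=\sup_{e\in\mathcal E(\mathbf 1,\mathbf 0)}\Big(\int e^\alpha dU\Big)^{1/\alpha}.$$

When $p\equiv1$ we have $V^0=\Lambda(\beta)^{(1-\gamma)/2}$. When $r=d$, a general density multiplies $V^0$ and $V^*$ by $(\min p)^{-(1-\gamma)/2}$.

Let $G_r$ be the distribution function of $\max_iu_i$. For $r\ge2$ this is Fisher's (1929) distribution,

$$G_r(t)=\sum_{j=0}^r(-1)^j\binom rj(1-jt)_+^{r-1}.$$

Let $g_r$ be the derivative of the least concave majorant of $G_r$ on $[0,1]$. Call the model *balanced* if every covariate belongs to the same number of members of $\mathcal S_r$. The model with all terms of order at most $r$ is balanced.

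**THEOREM 1.2.** *(a) In every model, $V^0\le V^*\le2^{1/(4m)}V^0$.*

*(b) In a balanced model,*

$$\Lambda(\alpha)=d\,\Big(\int_0^1g_r(t)^{1-\alpha}dt\Big)^{1/\alpha}.$$

*This equals $d$ if $r\le2$ and is smaller than $d$ if $r\ge3$. As $r\to\infty$, $\Lambda(\alpha)=(1+o(1))(d/r)\log r$.*

*(c) Let $p\equiv1$. In the additive model with $d$ main effects,*

$$V^*=d^{-1/2}\big(\lfloor d/2\rfloor^{1-\gamma/2}+\lceil d/2\rceil^{1-\gamma/2}\big).$$

*If $r=2$, all pairs are present and $m\ge3/2$, then $V^*=V^0=d^{(1-\gamma)/2}$. If $r=d=3$ and $m\ge2$, then $V^*=V^0$.*

The third theorem concerns the penalized likelihood estimator $\hat f_\lambda$ with penalty $\lambda\|f\|_F^2$. In (1) with $p\equiv1$, it multiplies the $k$th observed Fourier coefficient, $k\in\mathcal K$, by $(1+\lambda\rho_k)^{-1}$. Let $s_\lambda$ be its pointwise standard deviation.

**THEOREM 1.3.** *Consider (1) with $p\equiv1$.*

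*(a) As $\lambda\to0$,*

$$\|\hat f_\lambda-E\hat f_\lambda\|_\infty=(1+o_p(1))\,s_\lambda\sqrt{2\Lambda(1/2)\log\lambda^{-1/(2m)}}.$$

*With $\lambda=T^{-2m}$, the maximal sup-norm risk of $\hat f_\lambda$ over $F(B)$ is $O(\psi_n)$.*

*(b) The maximal sup-norm risk of every linear estimator is at least*

$$(1-o(1))\,2^{1-\gamma/2}\gamma^\gamma(1-\gamma)^{1-\gamma}R_n.$$

*The factor in front of $R_n$ exceeds $1.04$ for $m\ge2$, and tends to $2$ as $m\to\infty$.*

A Bonferroni count over a grid of mesh $\lambda^{1/(2m)}$ would put $d$ in place of $\Lambda(1/2)$. In balanced models, that count is asymptotically correct exactly when $r\le2$.

The results have an intuitive explanation. The frequencies that matter have $r$ nonzero entries whose product has order $T$. Those of shape $u$ have $|k_i|\approx T^{u_i}$. The noise at shapes $u\le b$ is nearly constant on boxes with sides $T^{-b_i}$, and there are only $T^{\sum b_i}$ such boxes. Each $b$ therefore limits how large that part of the noise can be anywhere. These limits are (3) with $a'=\mathbf 0$. The classical theory uses only the limit for $b=\mathbf 1$.

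A function in an ellipsoid, unlike one in a Hölder class, can have sharp peaks at only a few places. At those places the noise has ordinary size. The vector $a'$ records the resolution to which the peaks fix the location, and this part of the count is lost to the noise. An efficient procedure must allow a peak in the data to be either signal or noise, but it need not allow for both at once. This is why it is nonlinear.

Constraints of the form (3) describe the maximum of the generalized random energy model of Derrida (1985), and of its nonhierarchical version in Bolthausen and Kistler (2006). A concave majorant plays the same role in Bovier and Kurkova (2004). Our lower bound combines this idea with the truncated second moment method familiar from minimax testing.

Section 2 studies the parameter space. Section 3 constructs the band, and Section 4 proves the lower bounds. Section 5 treats the penalized likelihood estimator. Theorem 1.2 is proved in the Appendix, and notational conventions are listed at the end. We do not treat adaptation, or nonperiodic functions at the boundary of the cube. Outside the cases in Theorem 1.2(c), we do not have a closed form for $V^*$.

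## 2. The parameter space

### 2.1. Eigensystem

For $k\in\mathcal K$ let $|k|_\times=\prod_i\max(1,|k_i|)$. This has the same order as $\rho_k^{1/(2m)}$. Put

$$t(k)=\rho_k^{1/(2m)}/T,\qquad u_i(k)=\frac{\log\max(1,|k_i|)}{\log|k|_\times},$$

the latter when $|k|_\times>1$. Functions in $F(B)$ satisfy $\sum t(k)^{2m}|\theta_k|^2\le\nu_n^2$. Let $\mu$ be the product of $U$ and Lebesgue measure on $t>0$, and put $w(t)=(1+t^{2m})^{-1}$.

Fix a small $\delta$ with $1/\delta$ an integer, and let $\Gamma=\{0,\delta,\dots,1\}^d$. A *cell* is a set

$$Q=\{(u,t):\ b_i-\delta<u_i\le b_i\text{ for all }i,\quad(1+\delta)^{l-1}<t\le(1+\delta)^l\},$$

with $b=b(Q)\in\Gamma$ and $l$ an integer, such that $|l|\le\delta^{-2}$, $\mu(Q)>0$ and no $b_i$ equals $\delta$. The number $J$ of cells does not depend on $n$. The support $S(Q)$ of $b(Q)$ belongs to $\mathcal S_r$, and we write $p_Q=p_{S(Q)}$.

The *block* $K_Q$ consists of the $k\in\mathcal K$ with $(u(k),t(k))\in Q$. Its members have support $S(Q)$, and

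$$c_\delta T^{b_i-\delta}\le|k_i|\le C_\delta T^{b_i}\quad(i\in S(Q)),\qquad\sum_ib_i(Q)\le1+d\delta.\tag{4}$$

Let $\mathcal R$ be the set of frequencies in $\mathcal K$ that lie in no block.

**LEMMA 2.1.** *If $\phi$ is continuous and $|\phi|\le Cw$, then*

$$\frac1N\sum_{k\in K_Q}\phi(t(k))\to\int_Q\phi\,d\mu,\qquad\frac1N\sum_{k\in\mathcal K}\phi(t(k))\to\int_0^\infty\phi\,dt.$$

*Consequently $|K_Q|/N\to\mu(Q)$, and $\sum_{k\in\mathcal R}w(t(k))\le C\delta N$ for large $n$.*

PROOF. Fix $S\in\mathcal S_r$. First restrict $t$ to a compact subinterval of $(0,\infty)$, and $u$ to a polyhedral set on which $u_i\ge\eta$ for $i\in S$. All nonzero $|k_i|$ then exceed a power of $T$. Hence $\rho_k^{1/(2m)}=(1+o(1))(2\pi)^r|k|_\times$, and the sum is asymptotic to an integral. The substitution $|k_i|=s^{u_i}$ has Jacobian $(\log s)^{r-1}$. There are $2^r$ choices of signs, and the simplex has volume $1/(r-1)!$. The resulting measure is $(1+o(1))N\mu$.

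The omitted frequencies are controlled by the bound

$$\#\{k\in\mathbb N^s:k_1\cdots k_s\le X\}\le X(1+\log X)^{s-1},\tag{5}$$

which follows by induction on $s$. For $t\ge1$, it shows that at most $CNt(1+\log t)^{r-1}$ frequencies have $t(k)\le t$. Thus large $t$ is negligible.

For fixed $t>0$, it shows that at most $(Ct+o(1))N$ frequencies have $t(k)\le t$. Of these, $o(N)$ belong to terms of order less than $r$. Summing (5) over one coordinate shows that at most $(C\eta t+o(1))N$ have $u_i\le\eta$ for some $i$ in their support. This proves both limits.

Finally, the cells omit only a set of shapes of measure at most $r^2\delta$, and values of $t$ outside $[2^{-1/\delta},2^{1/\delta}]$. The integral of $w$ over the omitted set is at most $C\delta$. □

### 2.2. Block kernels

Define the real functions

$$D_{Q,x}=|K_Q|^{-1/2}\sum_{k\in K_Q}\varphi_k(\cdot-x),\qquad\xi_Q(f,x)=\langle f,D_{Q,x}\rangle/\nu_n.$$

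Each $D_{Q,x}$ has norm one, and kernels of different cells are orthogonal. Let $P_K$ denote projection onto the frequencies in $K$. A *$b$-box* is a box whose $i$th side has length at most $T^{-b_i}$.

**LEMMA 2.2.** *Let $Q$ be a cell, $b=b(Q)$ and $S=S(Q)$.*

*(a) If the distance on the circle between $x_i$ and $y_i$ exceeds $T^{2\delta-b_i}$ for some $i$, then $|\langle D_{Q,x},D_{Q,y}\rangle|\le C_\delta T^{-\delta/2}$.*

*(b) Let $q$ be continuous and periodic, and let $q_S$ be its integral over the coordinates outside $S$. Then*

$$\sup_x\|P_{\mathcal K}(qD_{Q,x})-q_S(x)D_{Q,x}\|\to0.$$

*If $q$ is infinitely differentiable, this supremum is $O(T^{-\delta/4})$.*

*(c) For $f\in F(B)$, the set $\{x:\xi_Q(f,x)^2>\delta/J\}$ is covered by $C_\delta T^{d\delta}$ $b$-boxes.*

PROOF. Let $i\in S$. By (4) and (5), at most $C_\delta L^rT^{1-b_i+\delta}$ lattice lines parallel to the $i$th axis meet $K_Q$. Each meets it in at most two intervals, because $t(k)$ and all the $u_j(k)$ are monotone in $|k_i|$. Also $|K_Q|\ge c_\delta T$.

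(a) The hypothesis forces $i\in S$. On each interval, the geometric sum of $\varphi_k(x-y)$ is at most $CT^{b_i-2\delta}$ in modulus. Adding over the lines and dividing by $|K_Q|$ gives $C_\delta L^rT^{-\delta}$.

(b) First take $q=\varphi_l$. If $l$ is supported in $S$, the count of lines and $b_i\ge2\delta$ give

$$\|\varphi_lD_{Q,x}-\varphi_l(x)D_{Q,x}\|^2=\frac{|K_Q\,\triangle\,(K_Q+l)|}{|K_Q|}\le C_\delta|l|L^rT^{-\delta}.$$

If $l$ is not supported in $S$, then $q_S=0$. When $|l|<c_\delta T^\delta$, every member of $K_Q+l$ has more than $r$ nonzero entries, so the projection vanishes. For larger $l$ it has norm at most one. In all cases the error is at most $C_\delta|l|^{1/2}T^{-\delta/4}$. Summing the Fourier series proves the smooth case, and uniform approximation proves the continuous case.

(c) The function $g=\xi_Q(f,\cdot)$ equals $P_{K_Q}f/(\nu_n|K_Q|^{1/2})$, so $\|g\|^2\le C_\delta/T$. Partition the cube into $\prod_i\lceil T^{b_i}\rceil$ congruent $b$-boxes $R$. Apply

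$$\sup_Ig^2\le\frac2{|I|}\int_Ig^2+2|I|\int_I(g')^2$$

in each variable, and use (4) and Parseval's identity. This gives $\sum_R|R|\sup_Rg^2\le C_\delta\|g\|^2$. Hence $g^2$ exceeds $\delta/J$ in at most $C_\delta T^{\sum b_i-1}\le C_\delta T^{d\delta}$ boxes. □

To $v\in\mathbb R^J$ we associate the step function $h_v$ that equals $v_Q\mu(Q)^{-1/2}$ on $Q$ and vanishes off the cells. For $f\in F(B)$, the bound $|\xi_Q(f,x)|\le\|P_{K_Q}f\|/\nu_n$ and Lemma 2.1 give

$$\int t^{2m}h_{\xi(f,x)}^2\,d\mu\le(1+\delta)^{2m},\qquad\sum_QP_{K_Q}f(x)=\psi_n\Big(\int h_{\xi(f,x)}\,d\mu+o(1)\Big).\tag{6}$$

### 2.3. An extremal problem

Let $\mathcal H=L_2((1+t^{2m})d\mu)$. Since $m>1/2$, the functional $\int h\,d\mu$ is continuous on $\mathcal H$. For $\zeta\ge0$, let $\Omega_\zeta(x,a,a')$ be its supremum over all $h$ that vanish outside $\{u\le a\}$ and satisfy

$$\int t^{2m}h^2d\mu\le1+\zeta,\tag{7}$$

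$$\int_{u\le b}p_u(x)h^2d\mu\le|b-a'|_++\zeta\qquad\text{for all }b\in[0,1]^d.\tag{8}$$

**LEMMA 2.3.** *We have $\Omega_0(x,a,a')=A_mV_x(a,a')$. As $\zeta\to0$,*

$$\sup_{x,a,a'}\big[\Omega_\zeta(x,a,a')+\Omega_\zeta(x,a',a)\big]\to A_mV^*,\qquad\sup_x\Omega_\zeta(x,\mathbf 1,\mathbf 0)\to A_mV^0.$$

PROOF. We have $\int_0^\infty(1+\lambda t^{2m})^{-1}dt=\lambda^{-\gamma}\pi\gamma/\sin\pi\gamma$. Apply the Cauchy–Schwarz inequality with weight $1+\lambda t^{2m}$ and minimize over $\lambda$. The result is the classical Carlson–Levin inequality

$$\int|h|\,dt\le A_m\Big(\int h^2dt\Big)^{(1-\gamma)/2}\Big(\int t^{2m}h^2dt\Big)^{\gamma/2}.\tag{9}$$

For any positive values of the two integrals on the right, equality holds for a suitable multiple of some $(1+\lambda t^{2m})^{-1}$.

Apply (9) for each $u$, with $e(u)=p_u(x)\int h^2dt$, and then apply Hölder's inequality in $u$. This gives $\Omega_0\le A_mV_x$. For a given $e$, equality holds in Hölder's inequality when $\int t^{2m}h^2dt$ is proportional to $(e/p_u(x))^\beta$. This proves the first statement.

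Now let $\zeta_j\to0$, and let $h_j$ be admissible at $(x_j,a_j,a_j')$. Along a subsequence, the parameters converge to some $(x,a,a')$ and $h_j$ converges weakly in $\mathcal H$. The limit vanishes outside $\{u\le a\}$. By weak lower semicontinuity it satisfies (7) and (8) with $\zeta=0$. Applying this to maximizing sequences proves the two limits. □

Since $U$ is a probability measure, the same proof gives (9) with $d\mu$ in place of $dt$.

## 3. The confidence band

### 3.1. A preliminary fit

Let $\Pi$ project onto the space $\mathcal V$ of real functions with frequencies in $\{k\in\mathcal K:t(k)\le L\}$. Let $\Sigma$ be the operator $g\mapsto\Pi(pg)$ on $\mathcal V$. Its spectrum lies between $\min p$ and $\max p$. In (1) put $Y=\Sigma^{-1}\Pi(p\,dz)$. In (2) let $Y$ be a least squares fit from $\mathcal V$.

**LEMMA 3.1.** *Uniformly over $F(B)$, outside a set of designs of probability $O(1/n)$,*

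$$Y=\Pi f+\Delta+\sigma n^{-1/2}Z,\qquad\|\Delta\|=o(\nu_n).$$

*Given the design, $Z$ is centered Gaussian, with covariance within $n^{-c}$ of $\Sigma^{-1}$ in operator norm.*

PROOF. Put $f^\perp=f-\Pi f$. Then $\|f^\perp\|\le\nu_nL^{-m}$. By the Cauchy–Schwarz inequality and Lemma 2.1, $\|f^\perp\|_\infty\le C\psi_n$. In (1) we have $\Delta=\Sigma^{-1}\Pi(pf^\perp)$, and the covariance is exactly $\Sigma^{-1}$.

In (2), let $\hat\Sigma$ be the empirical Gram operator on $\mathcal V$. Its summands have norm $M=\dim\mathcal V$, and $M\le n^{1-c}$ because $m>1/2$. We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]: for independent centered symmetric $M\times M$ matrices with $\|X_i\|\le R$ and $\|\sum EX_i^2\|\le v$,

$$P\Big(\Big\|\sum X_i\Big\|\ge s\Big)\le2M\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).$$

Here $R\le CM$ and $v\le CnM$. Hence, with probability $1-O(1/n)$,

$$\|\hat\Sigma-\Sigma\|\le n^{-c}.\tag{10}$$

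On this event the covariance of $Z$ is $\hat\Sigma^{-1}$. Also, $\Delta$ is the least squares fit to $f^\perp$, so $\|\Delta\|^2\le Cn^{-1}\sum f^\perp(x_i)^2$. By the scalar Bernstein inequality, this is at most $C(\nu_n^2L^{-2m}+1/n)=o(\nu_n^2)$, except with probability $\exp(-c/\psi_n^2)$. □

### 3.2. The stochastic error

**LEMMA 3.2.** *The following hold uniformly over $f\in F(B)$.*

*(a) For a symmetric set $K$ of frequencies of $\mathcal V$, $\|P_K(Y-f)\|_\infty\le C\nu_n|K|^{1/2}$ with probability $1-O(1/n)$.*

*(b) Fix $b\in\Gamma$ and $s\ge0$. Let $X$ be a nonrandom set covered by $C_\delta T^s$ $b$-boxes. With probability tending to one, uniformly in $X$,*

$$\sup_{x\in X}\sum_{b(Q)\le b}p_Q(x)\,\xi_Q(Y-f,x)^2\le s+\delta.$$

PROOF. (a) We have $\|P_K\Delta\|_\infty\le|K|^{1/2}\|\Delta\|$. The variable $P_KZ(x)$ is Gaussian with variance at most $C|K|$. By Bernstein's inequality for derivatives of trigonometric polynomials, $\|P_KZ\|_\infty$ is at most twice the maximum over a grid of $(CTL)^d$ points. A union bound finishes the proof.

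(b) Lemma 2.2(b) gives $\Sigma^{-1}D_{Q,x}=D_{Q,x}/p_Q(x)+o(1)$ in $L_2$. Hence the vector $(p_Q(x)^{1/2}\langle Z,D_{Q,x}\rangle)_Q$ has covariance $I+o(1)$. Its dimension is fixed. So for large $n$, its squared length exceeds $2L(s+\delta/2)$ with probability at most $T^{-s-\delta/3}$. Moreover

$$\xi_Q(Y-f,x)=(2L)^{-1/2}\langle Z,D_{Q,x}\rangle+o(1).$$

Divide each covering box into $\lceil L\rceil^d$ equal parts, and pick a point of $X$ in each part that meets $X$. By a union bound, the sum in (b) is at most $s+\delta/2+o(1)$ at all these points, with probability tending to one.

By (a), the functions $\xi_Q(Y-f,\cdot)$ are bounded by $C$. By (4) and Bernstein's inequality, those with $b(Q)\le b$ vary by $O(1/L)$ on each part. The $p_Q$ vary by $o(1)$. This extends the bound to all of $X$. □

### 3.3. Construction of the band

For $a\in\Gamma$, let $\mathcal C_a(x)$ be the set of $v\in\mathbb R^J$ such that

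$$\int t^{2m}h_v^2\,d\mu\le(1+2\delta)^{2m},\qquad\sum_{b(Q)\not\le a}v_Q^2\le\delta,\tag{11}$$

$$\sum_{b(Q)\le b}p_Q(x)\big[\xi_Q(Y,x)-v_Q\big]^2\le|b-a|_++(d^2+1)\delta\qquad\text{for all }b\in\Gamma.\tag{12}$$

Let $\mathcal R_0=\{k\in\mathcal R:t(k)\le1\}$. Let $H(x)$ be the midpoint of the smallest and largest values of $\int h_v\,d\mu$ over $\bigcup_a\mathcal C_a(x)$, with $H(x)=0$ if the union is empty. The estimator is

$$\hat f(x)=P_{\mathcal R_0}Y(x)+\psi_nH(x).$$

For fixed $\delta$, evaluating $H(x)$ requires a fixed number of convex programs of fixed dimension.

**PROPOSITION 3.1.** *With probability tending to one uniformly over $F(B)$, the following hold for all $x$: the vector $\xi(f,x)$ belongs to $\bigcup_a\mathcal C_a(x)$, and*

$$\Big|f(x)-P_{\mathcal R_0}Y(x)-\psi_n\int h_{\xi(f,x)}\,d\mu\Big|\le C\sqrt\delta\,\psi_n.\tag{13}$$

*When $f=0$ one may take $a=\mathbf 0$.*

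PROOF. By Lemma 2.1, both $|\mathcal R_0|$ and $\sum_{\mathcal R\setminus\mathcal R_0}t(k)^{-2m}$ are at most $C\delta N$. Apply Lemma 3.2(a) on $\mathcal R_0$, the Cauchy–Schwarz inequality on $\mathcal R\setminus\mathcal R_0$, and (6) on the blocks. This proves (13).

Call $Q$ *active* at $x$ if $\xi_Q(f,x)^2>\delta/J$. Let $a(x)$ be the coordinatewise maximum of $b(Q)$ over the active cells, and let $a(x)=\mathbf 0$ if there are none. Then $v=\xi(f,x)$ satisfies (11) with $a=a(x)$.

Suppose $a(x)=a\ne\mathbf 0$. For each $i$ there is an active cell $Q_i$ with $b_i(Q_i)=a_i$. The point $x$ lies in one of the boxes that Lemma 2.2(c) supplies for $Q_i$. The intersection of these $d$ boxes is an $a$-box. Thus the nonrandom set $\{x:a(x)=a\}$ is covered by $C_\delta T^{d^2\delta}$ $a$-boxes. This is also true for $a=\mathbf 0$.

Each $a$-box is covered by $CT^{|b-a|_+}$ $b$-boxes. Lemma 3.2(b), applied to the finitely many pairs $(a,b)$, now gives (12). □

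**PROPOSITION 3.2.** *If $v\in\mathcal C_a(x)$ and $v'\in\mathcal C_{a'}(x)$, then with $\zeta=C\sqrt\delta$,*

$$\Big|\int(h_v-h_{v'})\,d\mu\Big|\le\Omega_\zeta(x,a,a')+\Omega_\zeta(x,a',a)+C\delta^{(1-\gamma)/2}.$$

PROOF. Put $z=\xi(Y,x)-v$ and $z'=\xi(Y,x)-v'$, so that $v-v'=z'-z$. Call a vector *small* on a set of cells if its squared length on that set is at most $C\delta$.

By (11), $v$ is small on $\{b(Q)\not\le a\}$. By (12) with $b=a$, $z$ is small on $\{b(Q)\le a\}$. The same statements hold with primes.

Let $I=\{Q:b(Q)\le a,\ b(Q)\not\le a'\}$, and define $I'$ with $a$ and $a'$ interchanged. Write

$$v-v'=v1_I-v'1_{I'}+v''.$$

On the cells with $b(Q)\le a\wedge a'$ we have $v''=z'-z$. On $I$, on $I'$ and on the remaining cells, $v''$ equals $-v'$, $v$ and $v-v'$, respectively. It is small in every case. By (11) and (9) for the measure $\mu$,

$$\int|h_{v''}|\,d\mu\le C\delta^{(1-\gamma)/2}.$$

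On $I$ the vector $v-z'=v'-z$ is small. So (12) for $v'$ gives

$$\sum_{Q\in I,\ b(Q)\le b}p_Q(x)v_Q^2\le|b-a'|_++C\sqrt\delta,\qquad b\in\Gamma.$$

Rounding a general $b$ up to $\Gamma$ adds at most $d\delta$ to the right side. Hence $\pm h_{v1_I}$ are admissible for $\Omega_\zeta(x,a,a')$. Likewise, $\pm h_{v'1_{I'}}$ are admissible for $\Omega_\zeta(x,a',a)$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 1.1. Let $\eta>0$. By the two propositions and Lemma 2.3, for small $\delta$,

$$\sup_{f\in F(B)}P\big(\|\hat f-f\|_\infty>(1+\eta)R_n\big)\to0.$$

Letting $\eta$ and $\delta$ tend to zero slowly proves (b).

For (a), let $\bar f$ be the projection of $Y$ onto $\{t(k)\le1\}$. By Lemmas 2.1 and 3.2(a), $\|\bar f-f\|_\infty\le C_1\psi_n$ with probability $1-O(1/n)$. Truncate $\hat f(x)$ to the interval $\bar f(x)\pm C_1\psi_n$. Then truncate it to a fixed interval containing all values of functions in $F(B)$. On the event just described, these steps do not increase the error, and they make it at most $2C_1\psi_n$. Off that event the error is bounded. The risk is therefore at most $(1+o(1))R_n$.

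For (d), reject if $\|P_{\mathcal R_0}Y\|_\infty>\delta^{1/4}\psi_n$, or if $0\notin\mathcal C_{\mathbf 0}(x)$ for some $x$. For small $\delta$ the size tends to zero by Proposition 3.1. Suppose that the test accepts and the event of Proposition 3.1 holds for $f$. Apply Proposition 3.2 with $v'=0$ and $a'=\mathbf 0$, and note that $\Omega_\zeta(x,\mathbf 0,a)=0$. With (13) and Lemma 2.3, this gives $\|f\|_\infty\le(1+\eta)A_mV^0\psi_n$. □

## 4. The minimax lower bound

### 4.1. Peaks that cannot be detected

Let $P_f$ denote the law of the data in either model.

**PROPOSITION 4.1.** *Let $h\in\mathcal H$ vanish outside $\{u\le a\}$ and satisfy (8) with $x=x_0$ and $\zeta=0$. Let $\eta>0$. For every sufficiently small $\delta$ there is $v\in\mathbb R^J$, not depending on $n$, with the following properties.*

*(a) $\|h_v-h\|_{\mathcal H}\le\eta$, and $v_Q=0$ unless $b(Q)\le a+\delta\mathbf 1$.*

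*(b) The functions $f_\tau=\nu_n\sum_Qv_QD_{Q,x_0+\tau}$ satisfy $\|f_\tau\|_F^2\le B^2\int t^{2m}h^2d\mu$.*

*(c) If $\tau$ is uniform on $\prod_i[0,T^{-a_i'-2\delta}]$, the total variation distance between $E_\tau P_{f_\tau}$ and $P_0$ tends to zero.*

PROOF. *Step 1: discretization.* By (8), $h$ vanishes almost everywhere on $\{u\le a'\}$. For small $\epsilon>0$, the function

$$\tilde h=(1-\epsilon)\,h\,1\{u\not\le a'+\epsilon\mathbf 1\}$$

is therefore within $\eta/2$ of $h$. Put $v_Q=\mu(Q)^{-1/2}\int_Q\tilde h\,d\mu$.

The operators that average over cells are uniformly bounded on $\mathcal H$. As $\delta\to0$, they converge to the identity on continuous functions supported compactly in the open simplices times $(0,\infty)$. Such functions are dense, so (a) holds for small $\delta$. Since $v_Q^2\le\int_Q\tilde h^2d\mu$, (b) holds once $(1+\delta)^m(1-\epsilon)\le1$. We also require $\delta<\epsilon^2/(8d)$.

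Discard the cells with $v_Q=0$. If $b\in\Gamma$ and $b\ge b(Q)$ for some remaining cell, then $|b-a'|_+\ge\epsilon$. For such $b$,

$$\sum_{b(Q)\le b}p_Q(x_0)v_Q^2\le(1-\epsilon)|b-a'|_+\le|b-a'|_+-\epsilon^2.$$

*Step 2: reduction to a standard Gaussian shift.* Choose a smooth periodic $q\ge p$, uniformly close to $p$, whose marginals $q_S$ are all constant near $x_0$. To obtain one, approximate $p$ by a trigonometric polynomial. Compose it in each coordinate with a smooth map of the circle that is close to the identity and constant near $x_{0i}$. Then add a small constant.

Put $e_Q=q_{S(Q)}(x_0)v_Q^2$. If $q$ is close enough to $p$, then for the same $b$ as above,

$$\sum_{b(Q)\le b}e_Q\le|b-a'|_+-\epsilon^2/2.\tag{14}$$

For $f\in\mathcal V$, model (1) has a sufficient statistic that is Gaussian on $\mathcal V$, with identity covariance and mean $\sqrt n\,\sigma^{-1}\Sigma^{1/2}f$. Given the design, the same is true in (2) with $\hat\Sigma$ in place of $\Sigma$. Since $\sqrt n\|f_\tau\|=O(\sqrt L)$, (10) shows that the two means differ by $o(1)$. So it suffices to consider (1).

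We may replace $p$ by $q$ in (1), since the original model is recovered by adding independent noise. Let $\Sigma_q$ be the resulting operator. For $s>0$,

$$\Sigma_q^{1/2}-s^{1/2}=(\Sigma_q^{1/2}+s^{1/2})^{-1}(\Sigma_q-s).$$

The smooth case of Lemma 2.2(b) therefore shows that the mean is within $O(\sqrt L\,T^{-\delta/4})$ of $\sum_Qm_Q(\tau)$, where

$$m_Q(\tau)=\operatorname{sign}(v_Q)\sqrt{2Le_Q}\;D_{Q,x_0+\tau}.$$

It remains to prove (c) for a standard Gaussian shift with this mean.

*Step 3: the second moment.* Let $Z_0$ be the observation, which is standard Gaussian under the null. Put

$$X_Q(\tau)=\langle Z_0,m_Q(\tau)\rangle-Le_Q.$$

The likelihood ratio at $\tau$ is $\ell(\tau)=\exp\sum_QX_Q(\tau)$. Let $\tilde\ell(\tau)$ equal $\ell(\tau)$ if $X_Q(\tau)\le Le_Q+L^{2/3}$ for all $Q$, and zero otherwise. Under the alternative $\tau$, $X_Q(\tau)$ is normal with mean $Le_Q$ and variance $2Le_Q$. Hence $E_0\tilde\ell(\tau)\to1$ uniformly in $\tau$.

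Let $\tau$ and $\tilde\tau$ be independent. Call $Q$ *shared* if $|\tau_i-\tilde\tau_i|\le T^{2\delta-b_i(Q)}$ for all $i$. For a shared cell, bound $\exp X_Q(\tilde\tau)$ by its truncation level. For any other cell, Lemma 2.2(a) gives

$$E_0\exp\big(X_Q(\tau)+X_Q(\tilde\tau)\big)=\exp\langle m_Q(\tau),m_Q(\tilde\tau)\rangle=1+o(1).$$

Different cells involve independent parts of $Z_0$. Therefore

$$E_0\,\tilde\ell(\tau)\tilde\ell(\tilde\tau)\le(1+o(1))\exp\sum_{Q\text{ shared}}\big(Le_Q+L^{2/3}\big).\tag{15}$$

Consider the event that some cell is shared and the coordinatewise maximum of $b(Q)$ over the shared cells is $b$. On this event $|\tau_i-\tilde\tau_i|\le T^{2\delta-b_i}$ for all $i$. Its probability is thus at most $2^dT^{-|b-a'|_++4d\delta}$. By (14), its contribution to the average of (15) is at most $T^{4d\delta-\epsilon^2/2+o(1)}$, which tends to zero.

There are finitely many $b$, and pairs with no shared cell contribute at most $1+o(1)$. Hence $E_\tau\tilde\ell(\tau)\to1$ in mean square. Since $E_\tau\ell(\tau)\ge E_\tau\tilde\ell(\tau)$ and $E_\tau\ell(\tau)$ has expectation one, it tends to one in $L_1$. □

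If $|s_i|\le T^{-a_i-2\delta}$ for all $i$, then (4) and part (a) give $k\cdot s=O(T^{-\delta})$ for every frequency $k$ of $f_\tau$. Hence, uniformly in $\tau$ and such $s$,

$$f_\tau(x_0+\tau+s)=\psi_n\Big(\int h_v\,d\mu+o(1)\Big).\tag{16}$$

### 4.2. Completion of the proof

PROOF OF THE LOWER BOUNDS IN THEOREM 1.1. Fix $\eta>0$. By Lemma 2.3, we can choose $x_0,a,a'$ and functions $h,h'$, admissible for $\Omega_0(x_0,a,a')$ and $\Omega_0(x_0,a',a)$, whose integrals have a sum arbitrarily close to $A_mV^*$. Apply Proposition 4.1 to both with the same $\delta$. This gives two families $\{f_\tau\}$ and $\{-f'_{\tau'}\}$ in $F(B)$, where

$$0\le\tau_i\le T^{-a_i'-2\delta},\qquad0\le\tau_i'\le T^{-a_i-2\delta}.$$

Formula (16) applies to both at the point $x_0+\tau+\tau'$. So for large $n$ and *every* pair $(\tau,\tau')$,

$$\|f_\tau-(-f'_{\tau'})\|_\infty>(2-\eta)R_n.$$

The mixture over each family is within $o(1)$ of $P_0$ in total variation.

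For any estimator, its distances to the two families add up to at least $(2-\eta)R_n$. Truncate each distance at this value. Under $P_0$, one of the truncated distances has expectation at least $(1-\eta/2)R_n$. Passing to the corresponding mixture changes this expectation by $o(R_n)$. This proves (a).

A band with coverage $1-\alpha_0$ contains a member of the first family with $P_0$-probability at least $1-\alpha_0-o(1)$. The same holds for the second family. When it contains a member of each, its largest width exceeds $(2-\eta)R_n$. This proves (c).

For (d), use one family, with $a=\mathbf 1$ and $a'=\mathbf 0$. □

REMARK. Let $p\equiv1$ and $\mathcal S'\subset\mathcal S$. The scale $T$ does not depend on $\mathcal S$, and $\Sigma$ is the identity. Hence the projection of $Y$ onto the frequencies of $\mathcal S'$ satisfies Lemma 3.1 for the smaller model. Theorem 1.1(a)–(c) therefore holds for each single main effect or interaction, with the rate and constant that it would have if all other terms were known.

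### 4.3. Nonperiodic functions

Now let $m$ be an integer and let $\mathcal S$ be closed under taking subsets. Let $F(B)$ be the ball in the nonperiodic TPS-ANOVA space of Lin (2000), with its Sobolev norm. Let $p$ be a positive continuous density on $[0,1]^d$, and let $\mathcal D=[\epsilon_0,1-\epsilon_0]^d$ with $0<\epsilon_0<1/2$.

**THEOREM 4.1.** *Theorem 1.1 holds in this setting when the sup norm, the bands, and the suprema over $x$ in $V^*$ and $V^0$ are restricted to $\mathcal D$.*

PROOF. Interpolate between $p$ and its minimum, or its maximum, in a thin boundary layer. This gives continuous periodic functions $p^-\le p\le p^+$. As the layer shrinks, their marginals converge to those of $p$ uniformly on $\mathcal D$.

The periodic ball is contained in $F(B)$. The lower bounds follow by taking $x_0$ in the interior of $\mathcal D$, and building $q$ from $p^+$ in Step 2 of Proposition 4.1.

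For the upper bounds, let $\mathcal V$ be spanned by the tensor eigenfunctions of Lin (2000), Section 2.3, whose eigenvalues are at least $(TL)^{-2m}$. Fix $1/2<s<m$. Lemma 2.1 and Proposition 4.2 of that paper bound the sup norm by the interpolation norm of order $s/m$ between $L_2$ and $F$. Thus

$$\|g\|_\infty\le C(TL)^s\|g\|\quad(g\in\mathcal V),\qquad\|f-\Pi f\|_\infty\le C(TL)^{s-m}.$$

Since $(TL)^{2s}\le n^{1-c}$, the proof of Lemma 3.1 applies.

Let $0\le\chi\le1$ be smooth, compactly supported in $(0,1)$, and equal to one on $[\epsilon_0,1-\epsilon_0]$. For a function $g$ with ANOVA components $g_S$, put

$$g^\circ=\sum_Sg_S\prod_{i\in S}\chi(x_i).$$

Then $g^\circ=g$ on $\mathcal D$. The map $g\mapsto g^\circ$ is bounded on $L_2$, and from $F$ to the periodic space. Apply Section 3 to $Y^\circ$ and $f^\circ$, for $x\in\mathcal D$. Boundedness suffices for every step except the roughness bound in (11) and the covariance bound in Lemma 3.2(b).

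For the roughness bound, consider one variable. By Leibniz's rule, $(\chi g)^{(m)}-\chi g^{(m)}$ is bounded in the periodic $H^1$ norm by $C\|g\|_{H^m}$. Hence multiplication by $\chi$, followed by projection onto $|k|\ge c_\delta T^\delta$, has norm at most $1+o(1)$ in $H^m$. Taking tensor products and adding over $S\in\mathcal S_r$ gives

$$\sum_Q\|P_{K_Q}f^\circ\|_F^2\le(1+o(1))B^2.$$

This is enough for (11).

For the covariance bound, let $\sum c_Q^2=1$ and $g\in\mathcal V$. Apply Lemma 2.2(b) to the cutoffs and to $p^-$, and then use the Cauchy–Schwarz inequality:

$$\begin{aligned}\sum_Qc_Q\,p_Q^-(x)^{1/2}\langle g^\circ,D_{Q,x}\rangle&=\Big\langle p^-g,\sum_Qc_Q\,p_Q^-(x)^{-1/2}D_{Q,x}\Big\rangle+o(\|g\|)\\&\le(1+o(1))\Big(\int pg^2\Big)^{1/2}.\end{aligned}$$

The variance of a linear functional $\ell$ under $N(0,\Sigma^{-1})$ is $\sup_{g\in\mathcal V}\ell(g)^2/\int pg^2$. Letting the boundary layer shrink, we find that the covariance in Lemma 3.2(b) is at most $(1+o(1))I$. Only this upper bound was used. □

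## 5. The penalized likelihood estimator

We return to the periodic model (1) with $p\equiv1$. Write $\|w\|^2=\int_0^\infty w^2dt$.

PROOF OF THEOREM 1.3(a). The law of $(\hat f_\lambda-E\hat f_\lambda)/s_\lambda$ depends on neither $f$ nor $n$, and $n$ need not be an integer in (1). So we may take $f=0$ and $\lambda=T^{-2m}$. The multipliers of $\hat f_\lambda$ are then $w(t(k))$. By Lemma 2.1,

$$s_\lambda\sqrt{2L}=(\|w\|+o(1))\psi_n.$$

Let $w_k=\inf_Qw$ for $k\in K_Q$, and $w_k=0$ for $k\in\mathcal R$. Lemma 2.1 gives

$$\sum_k\frac{(w(t(k))-w_k)^2}{w(t(k))}\le C\delta N.$$

Split the field with multipliers $w(t(k))-w_k$ into the shells $t(k)\le1$, indexed by $j=0$, and $2^{j-1}<t(k)\le2^j$ for $j\ge1$. Shell $j$ has variance at most $C2^{-2mj}\delta N/n$. By the grid argument of Lemma 3.2(a), its expected sup norm is at most $C\sqrt{L+j}$ times its standard deviation. The sum over $j$ is at most $C\sqrt\delta\,\psi_n$.

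Now consider the field with multipliers $w_k$. By the Cauchy–Schwarz inequality in $t$, its modulus at $x$ is at most

$$(1+o(1))\,\psi_n\|w\|\int e_x^{1/2}dU,\qquad e_x(u)=\int h_{\xi(Y,x)}^2\,dt.$$

Apply Lemma 3.2(b) to the whole cube. With probability tending to one, $\int_{u\le b}e_x\,dU\le\sum b_i+C\delta$ for all $x$ and $b$. The left side vanishes if $\sum b_i<1$. Hence $e_x/(1+C\delta)\in\mathcal E(\mathbf 1,\mathbf 0)$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, take $e\in\mathcal E(\mathbf 1,\mathbf 0)$ and apply Proposition 4.1 to $h=e(u)^{1/2}w(t)/\|w\|$. Under $P_{f_\tau}$,

$$\hat f_\lambda(x_0+\tau)=\psi_n\Big(\int wh_v\,d\mu+o(1)\Big)+O_p(s_\lambda).$$

Here $s_\lambda=o(\psi_n)$, and the integral is arbitrarily close to $\|w\|\int e^{1/2}dU$. This bounds $\|\hat f_\lambda\|_\infty$ from below under the mixture. By Proposition 4.1(c), the same bound holds under $P_0$.

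Finally, the shell argument applied to the multipliers $w(t(k))$ bounds the expected stochastic error by $C\psi_n$. The bias is at most $\nu_n[\sum t(k)^{2m}w(t(k))^2]^{1/2}\le C\psi_n$. □

PROOF OF THEOREM 1.3(b). Let $Kz$ be a linear estimator with maximal risk $R$. We may assume that $R=O(\psi_n)$. By Jensen's inequality and linearity,

$$\|Kf-f\|_\infty\le R\,\|f\|_F/B,\qquad E_0\|Kz\|_\infty\le R.$$

Let $h$ be nearly optimal for $\Omega_0(x_0,\mathbf 1,\mathbf 0)$, and let $\kappa>0$. Replace $h$ by $s^{-1/2}h(u,t/s)$, where $s=\kappa^{1/m}$. This preserves (8). It multiplies $\int t^{2m}h^2d\mu$ by $\kappa^2$, and $\int h\,d\mu$ by $\kappa^\gamma$.

Proposition 4.1 and (16) now give functions with

$$\|f_\tau\|_F\le\kappa B,\qquad(\kappa^\gamma A_mV^0-\eta)\psi_n\le\|f_\tau\|_\infty\le C\psi_n.$$

By Jensen's inequality, under their mixture,

$$E\|Kz\|_\infty\ge(\kappa^\gamma A_mV^0-\eta)\psi_n-\kappa R.$$

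The first two moments of a norm of a Gaussian vector are comparable. So $E\|Kz\|_\infty^2=O(\psi_n^2)$ under the mixture. By Proposition 4.1(c) and the Cauchy–Schwarz inequality, passing to $P_0$ lowers the expectation by at most $o(\psi_n)$. Therefore

$$(1+\kappa)R\ge(\kappa^\gamma A_mV^0-\eta-o(1))\psi_n.$$

Take $\kappa=\gamma/(1-\gamma)$, so that $\kappa^\gamma/(1+\kappa)=\gamma^\gamma(1-\gamma)^{1-\gamma}$, and use Theorem 1.2(a). The resulting factor is decreasing in $\gamma$ on $(0,1/2]$. It equals $1.045\ldots$ at $\gamma=1/4$ and tends to $2$ as $\gamma\to0$. □

## APPENDIX

PROOF OF THEOREM 1.2(a). The first inequality is immediate. For the second, let $e\in\mathcal E(a,a')$ and $e'\in\mathcal E(a',a)$. By (3) with $b=a'$, $e$ vanishes almost everywhere on $\{u\le a'\}$. So $e$ and $e'$ have disjoint supports. Also

$$\int_{u\le b}(e+e')\,dU\le|b\wedge a-a'|_++|b\wedge a'-a|_+\le\sum_ib_i,$$

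because each coordinate contributes to at most one of the two terms. Thus $e+e'\in\mathcal E(\mathbf 1,\mathbf 0)$. Now use $y^{1-\gamma/2}+z^{1-\gamma/2}\le2^{\gamma/2}(y+z)^{1-\gamma/2}$. □

PROOF OF THEOREM 1.2(b). Put $M=\max_iu_i$. Taking $b=t\mathbf 1$ in (3) shows that every $e\in\mathcal E(\mathbf 1,\mathbf 0)$ satisfies

$$\int_{M\le t}e\,dU\le td\qquad\text{for all }t\ge0.\tag{17}$$

For a function of $M$ alone, (17) is also sufficient. Indeed, $\{u\le b\}\subset\bigcup_i\{u_i=M\le b_i\}$. In a balanced model, the index of the largest coordinate is uniform and independent of $M$.

Write $g=g_r$. If $r=1$, then $M=1$, $g\equiv1$, and the formula is immediate. Let $r\ge2$. The function $g$ is nonincreasing and positive on $(0,1)$. It is constant on each maximal interval where the majorant exceeds $G_r$, and the two functions agree at the endpoints of that interval. Hence

$$\int_0^t\frac{dG_r}g\le t,\qquad\int g^{-\alpha}dG_r=\int_0^1g^{1-\alpha}dt=:I.$$

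So $e=d/g(M)$ is admissible, and $\int e^\alpha dU=d^\alpha I$.

Conversely, for any admissible $e$, (17) and the monotonicity of $g$ give $\int e\,g(M)^{1-\alpha}dU\le Id$. By Hölder's inequality,

$$\int e^\alpha dU\le\Big(\int e\,g(M)^{1-\alpha}dU\Big)^\alpha\Big(\int g(M)^{-\alpha}dU\Big)^{1-\alpha}\le d^\alpha I.$$

This proves the formula.

For $r=2$, $G_2(t)=(2t-1)_+$, so $g\equiv1$. For $r\ge3$, $1-G_r(t)=r(1-t)^{r-1}$ near $t=1$. Then $g$ is not constant, and $I<1$ by Jensen's inequality.

Let $r\to\infty$. Writing $u$ as normalized independent exponential variables shows that $rM/\log r\to1$ in probability. With $t_*=(1-\eta)(\log r)/r$, the function $t_*d\,1\{M\ge t_*\}$ satisfies (17). This gives the lower asymptotic bound.

For the upper bound, put $t_j=(\log r+A+j)/(r-1)$. Then $U(M>t_j)\le\exp(-A-j)$. By (17) and the Cauchy–Schwarz inequality,

$$\Lambda(\alpha)^{1/2}\le\Lambda(1/2)^{1/2}\le\sqrt{t_0d}+\sum_{j\ge0}\sqrt{t_{j+1}d\,\exp(-A-j)}.$$

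Let $r\to\infty$, and then $A\to\infty$. □

For $r=3$ we have $G_3(t)=1-3(1-t)^2$ on $[1/2,1]$. The tangent from the origin touches the graph at $\sqrt{2/3}$, so

$$g_3(t)=6\big(1-\max(t,\sqrt{2/3})\big).\tag{18}$$

PROOF OF THEOREM 1.2(c). In the additive model, $U$ is uniform on the $d$ unit vectors. Condition (3) says that $e\le d(1-a_i')$ at the $i$th of them. Thus

$$V_x(a,a')=d^{-1/2}\Big[\sum_{i:a_i=1}(1-a_i')^\beta\Big]^{1-\gamma/2}.$$

Each coordinate contributes to at most one of $V_x(a,a')$ and $V_x(a',a)$. By concavity, the best choice takes $a$ and $a'$ to be indicators of complementary sets that are as equal in size as possible.

For the other cases put $s=(1-\gamma)/2$. If $e\in\mathcal E(a,a')$ is supported in a set $X$, Hölder's inequality gives

$$\Big(\int e^\beta dU\Big)^{1-\gamma/2}\le U(X)^{1/2}\,|a-a'|_+^s.\tag{19}$$

Let $r=2$ with all pairs present, and let $\bar a$ be the mean of the coordinates of $a$. Then

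$$U(u\le a)=\binom d2^{-1}\sum_{i<j}(a_i+a_j-1)_+\le\binom d2^{-1}\sum_{i<j}a_ia_j\le\bar a^2.$$

Also $|a-a'|_+\le d(1-\bar a')$. Write $1-\bar a'=y^3$ and $1-\bar a=z^3$. For $m\ge3/2$ we have $s\ge1/3$, so (19) gives

$$V_x(a,a')+V_x(a',a)\le d^s\big[y+z-yz(y^2+z^2)\big].$$

The bracket is at most one. This is clear if $h:=y+z\le1$. Otherwise $h-1\le yz\le h^2/4$, and $yz(h^2-2yz)$ is increasing in $yz$ on this range. It is therefore at least $(h-1)(1+(h-1)^2)\ge h-1$. Hence $V^*=d^s=V^0$.

Let $r=d=3$. If $a$ and $a'$ are comparable, one term vanishes and the other is at most $V^0$. Otherwise, by symmetry, assume that $a_1\ge a_1'$, $a_2\ge a_2'$ and $a_3<a_3'$. Put $y=a_1'+a_2'$ and $z=1-a_3$.

Functions in $\mathcal E(a,a')$ are supported in $\{u_3\le a_3\}$, which has measure $1-z^2$. Functions in $\mathcal E(a',a)$ are supported in $\{u_1\le a_1',\ u_2\le a_2',\ u_3>a_3\}$, which has measure at most $\min(y,z)^2$. By (19) and the Cauchy–Schwarz inequality,

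$$V_x(a,a')+V_x(a',a)\le\sqrt{1-z^2}\,(2-y)^s+zy^s\le\big[(2-y)^{2s}+y^{2s}\big]^{1/2}\le\sqrt2.$$

On the other hand, (18) gives $\Lambda(\beta)\ge3/g_3(0)>2.7$. For $m\ge2$ it follows that $(V^0)^2\ge2.7^{3/4}>2$. □

**Notation and conventions.** The inner product $\langle\cdot,\cdot\rangle$ and the unsubscripted norm of a function refer to Lebesgue measure. The positive constants $C$ and $c$ may depend on the model, but not on $n$, $f$ or $\delta$. The constants $C_\delta$ and $c_\delta$ may also depend on $\delta$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\delta$ fixed, and are uniform in $x$ and $f\in F(B)$. The vectors $\mathbf 0$ and $\mathbf 1$ have all coordinates equal to $0$ and $1$, and $\wedge$ denotes the coordinatewise minimum.
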